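# Quantile double autoregression beyond the root-n rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signed square root in the quantile double autoregression allows the scale coefficients to change sign at different quantile levels. This paper asks how accurately the model can be estimated at a level where these signs are mixed, when the coefficient functions are smooth but otherwise unknown. The optimal rate is shown to be $n^{1/2}(\log n)^{1/4}$ on an explicit subspace of linear combinations of the coefficients, and $n^{1/2}$ outside it. When the autoregressive coefficients have a nonzero derivative in the quantile level, this subspace has codimension two, whatever the order of the model. The gain comes from a zero of the conditional density. The local minimax variance is a matrix geometric mean, and a three-step estimator attains it. Its errors at neighbouring levels converge to those of a stationary Ornstein–Uhlenbeck process.

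## 1 Introduction

The double autoregressive (AR) model describes the conditional location and scale of a time series through the same lagged observations; see Ling (2007). Zhu and Li (2022) combined it with the quantile autoregression of Koenker and Xiao (2006), and obtained the quantile double AR model

$$
Q_\tau(y_t\mid\mathcal F_{t-1})=\sum_{i=1}^p\phi_i(\tau)y_{t-i}+S\Big(b(\tau)+\sum_{j=1}^p\beta_j(\tau)y_{t-j}^2\Big),\qquad 0<\tau<1. \tag{1.1}
$$

Here $S(a)=|a|^{1/2}\operatorname{sgn}(a)$ and $\mathcal F_t=\sigma(y_s,s\le t)$. The transformation $S$ was introduced so that $b(\cdot)$ and the $\beta_j(\cdot)$ need not vanish at a common level. If these functions are increasing and cross zero at different levels, their signs are mixed on a whole interval. It is natural to ask how much the data reveal about the coefficients on this interval.

Zhu and Li (2022) proved root-$n$ asymptotic normality of a self-weighted estimator under a positive conditional density. Related theory is given by Zhu et al. (2023) for quantile GARCH models, and by Jiang et al. (2020) for double AR models with null volatility coefficients. The efficiency bound under a single quantile restriction is due to Newey and Powell (1990) and, for time series, Komunjer and Vuong (2010). Chen et al. (2017) pooled information across the levels of a linear quantile model, which improves the variance but not the rate.

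Faster rates are known for finite-dimensional parameters at singularities. A density that vanishes linearly gives the rate $(n\log n)^{1/2}$ for its location (Woodroofe, 1972; Ibragimov and Has'minskii, 1981), and cusps give other rates (Prakasa Rao, 2004; Dachian et al., 2018). In (1.1), however, the target is the value of an unknown function at one point. To our knowledge, its optimal rate at a mixed-sign level has not been studied. This paper makes three contributions.

- **(a)** Section 2 shows that mixed signs make the conditional density vanish linearly at a point, and identifies the linear combinations of coefficients on which this point is informative.
- **(b)** Section 3 constructs an estimator of these combinations that is asymptotically normal at the rate $n^{1/2}(\log n)^{1/4}$. It needs three derivatives of the coefficient functions and no moment of $y_t$.
- **(c)** Section 4 proves that both the rate and the variance are optimal, and that no other combination can be estimated faster than root-$n$.

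Section 5 gives an example and Section 6 concludes. Proofs are in the Appendix. Throughout, a prime denotes transposition, a dot denotes differentiation in the quantile level, and

$$
L=\log n,\qquad r_n=n^{1/2}L^{1/4},\qquad \delta=n^{-1/2}L .
$$

## 2 Quantile levels with mixed signs

Let $x_t=(y_{t-1},\dots,y_{t-p})'$, and for $x\in\mathbb R^p$ write $z=(1,x_1^2,\dots,x_p^2)'$. Put $\gamma=(b,\beta_1,\dots,\beta_p)'$ and $\theta=(\phi',\gamma')'$. Any $v\in\mathbb R^{2p+1}$ is split accordingly into $v_\phi$ and $v_\gamma$. Model (1.1) reads

$$
y_t=q(x_t,\theta(u_t)),\qquad q(x,\theta)=x'\phi+S(z'\gamma),
$$

where $u_t$ is standard uniform and independent of $\mathcal F_{t-1}$. Wherever the derivative exists,

$$
\frac{\partial q(x,\theta(\tau))}{\partial\tau}=\frac{D(\tau,x)}{2|z'\gamma(\tau)|^{1/2}},\qquad D(\tau,x)=z'\dot\gamma(\tau)+2|z'\gamma(\tau)|^{1/2}x'\dot\phi(\tau). \tag{2.1}
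$$

Fix a level $\tau_0\in(0,1)$.

**Assumption 1.** For every $x$, the function $q(x,\theta(\cdot))$ is continuous and strictly increasing. The process $\{y_t\}$ is strictly stationary and geometrically $\beta$-mixing, and $x_t$ has an almost everywhere positive density $\pi$.

**Assumption 2.**

(i) The entries of $\gamma(\tau_0)$ are nonzero and not all of one sign.

(ii) The function $\theta(\cdot)$ is $C^3$ near $\tau_0$, and $\inf_xD(\tau_0,x)/(1+\|x\|^2)>0$.

(iii) Either $\dot\phi(\tau_0)\ne0$ (*Case 1*), or $\phi(\cdot)$ is constant near $\tau_0$ (*Case 2*).

Monotonicity already forces $D\ge0$, and (ii) is its strict version. The statistician is not told which case in (iii) holds.

Let $\mathcal T$ be a small open interval around $\tau_0$. Averaging $D$ over $\pm x$ shows that $z'\dot\gamma>0$ on $\mathcal T$. Hence $z'\gamma(\tau)=0$ has at most one root $T(x)\in\mathcal T$. When it exists, define

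$$
m(x)=x'\phi,\qquad g(x)=\Big(x',\,-\frac{x'\dot\phi}{z'\dot\gamma}\,z'\Big)',\qquad c(x)=\frac{g(x)}{(z'\dot\gamma)^{1/2}},
$$

with all coefficients evaluated at $T(x)$. The level sets of $T$ are the quadrics $\mathcal Q_\tau=\{x:z'\gamma(\tau)=0\}$, which are nonempty because the signs are mixed.

Two information matrices are involved. The first is

$$
A(\tau)=E[d(\tau,x_t)d(\tau,x_t)'],\qquad d(\tau,x)=\frac{\big(2|z'\gamma(\tau)|^{1/2}x',\ z'\big)'}{D(\tau,x)}.
$$

The vector $d$ is the conditional density times the gradient of $q$ in $\theta$. Thus $\tau(1-\tau)A(\tau)^{-1}$ is the usual expression for the single-level efficiency bound. The second matrix is an integral with respect to surface measure,

$$
B(\tau)=\int_{\mathcal Q_\tau}\frac{g(x)g(x)'\,\pi(x)}{\big(\sum_j\beta_j(\tau)^2x_j^2\big)^{1/2}}\,\mathcal H^{p-1}(dx).
$$

By the coarea formula, for Borel sets $\mathcal U\subset\mathcal T$,

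$$
2E\big[c(x_t)c(x_t)'1\{T(x_t)\in\mathcal U\}\big]=\int_{\mathcal U}B(\tau)\,d\tau. \tag{2.2}
$$

**Assumption 3.** The function $B(\cdot)$ is finite and continuous near $\tau_0$, and $\pi$ is positive almost everywhere on $\mathcal Q_{\tau_0}$.

When $\mathcal Q_{\tau_0}$ is bounded, as it always is for $p=1$, it suffices that $\pi$ be continuous and positive near this set. Write $A=A(\tau_0)$ and $B=B(\tau_0)$, and let $\mathcal R$ be the range of $B$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold.*

*(i) Whenever $T(x)$ exists, the density of $y_t$ given $x_t=x$ satisfies*
$$
f(y\mid x)\sim\frac{2|y-m(x)|}{z'\dot\gamma(T(x))}\quad\text{as }y\to m(x).
$$

*(ii) The matrix $A$ is positive definite. In Case 1, $\mathcal R$ is the orthogonal complement of $\dot\theta(\tau_0)$ and $(0',\gamma(\tau_0)')'$, and has dimension $2p-1$. In Case 2, $\mathcal R=\mathbb R^p\times\{0\}$.*

We call $m(x)$ the conditional antimode. By (i), the positivity condition in Assumption 4 of Zhu and Li (2022) fails at these levels.

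**Remark 1.** The subspace $\mathcal R$ will carry the faster rate. In Case 2, it consists of the AR coefficients. In Case 1, the two missing directions relabel the quantile levels and multiply all scale coefficients by a common factor. The faster rate then applies to all directions normal to the curve traced by $\phi_i(\tau)$ and $\beta_j(\tau)/b(\tau)$, $1\le i,j\le p$.

## 3 Three-step estimation

The rate can be guessed as follows. Perturb $\theta(\cdot)$ by a bump of height $\epsilon$ and width $w$. Its slope contributes information of order $n\epsilon^2/w$. It also moves the antimode for a fraction $w$ of the observations, which contributes $n\epsilon^2wL$. The sum is smallest at $w=L^{-1/2}$, and is then bounded when $\epsilon=1/r_n$.

To state the exact result, let the columns of $\Gamma$ be an orthonormal basis of $\mathcal R$. Define $\Sigma=\Gamma'A^{-1}\Gamma$, $\Omega=\Gamma'B\Gamma$ and

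$$
V=\tfrac12\,\Omega^{-1/2}\big(\Omega^{1/2}\Sigma\,\Omega^{1/2}\big)^{1/2}\Omega^{-1/2},\qquad M=2V\Omega,\qquad G(s)=e^{-|s|M}V.
$$

Thus $2V$ is the geometric mean of $\Sigma$ and $\Omega^{-1}$ in the sense of Pusz and Woronowicz (1975). The eigenvalues of $M$ are positive, $G(s)$ is symmetric, and

$$
4V\Omega V=\Sigma,\qquad MV=VM'=\Sigma/2,\qquad M^2=\Sigma\Omega,\qquad \int G(s)\Omega\,ds=I. \tag{3.1}
$$

The estimator uses sample splitting as in Bickel (1982). Let $n_0=\lfloor n/L\rfloor$. Denote by $\mathbb P_0$, $\mathbb P_1$ and $\mathbb P_2$ the averages over the blocks $1\le t\le n_0$, $2n_0<t\le3n_0$ and $4n_0<t\le n$. Let $\Theta$ be a compact set with $\theta(\tau_0)$ in its interior.

**Step 1 (pilot).** Following the minimum distance idea of Manski (1983) and Domínguez and Lobato (2004), let $\theta^\dagger(\tau)$ minimize

$$
\sup_R\big|\mathbb P_0\big[1\{x\in R\}(\tau-1\{y\le q(x,\vartheta)\})\big]\big|
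$$

over $\vartheta\in\Theta$, where $R$ ranges over rectangles. Obtain $\tilde\theta$ by convolving $\theta^\dagger$, at bandwidth $\delta^{1/3}$, with a compactly supported $C^2$ kernel having integral one and vanishing first two moments.

Define $\tilde d,\tilde T,\tilde g,\tilde c$ by substituting $\tilde\theta$ for $\theta$, and set

$$
\tilde A(\tau)=\mathbb P_0[\tilde d(\tau,x)\tilde d(\tau,x)'],\qquad \tilde B(\tau)=2\sqrt L\,\mathbb P_0\big[\tilde c\tilde c'(1-\sqrt L|\tilde T-\tau|)_+\big].
$$

Terms for which $\tilde T$ does not exist are zero. Let $\tilde u_t\in\mathcal T$ solve $q(x_t,\tilde\theta(\tilde u_t))=y_t$. Put $\tilde u_t=0$ or $1$ if $y_t$ lies below or above all these fitted quantiles.

**Step 2 (quantile correction).** Set

$$
U(\tau)=\tilde A(\tau)^{-1}\mathbb P_2\big[\tilde d(\tau,x)(\tau-1\{\tilde u\le\tau\})\big].
$$

Let $\bar U(\tau)$ be the average of $U$ over $[\tau-\lambda,\tau+\lambda]$, where $\lambda=n^{-2/5}$. It estimates $\theta(\tau)-\tilde\theta(\tau)$.

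**Step 3 (antimode correction).** For a target level $\tau$, let $\tilde\Gamma$ be an orthonormal basis of the subspace in Theorem 1(ii), computed from $\tilde\theta$ at $\tau$. Use Case 1 if and only if $\|\dot{\tilde\phi}(\tau)\|>L^{-1/4}$. Compute $\tilde G$ from $\tilde\Gamma$, $\tilde A(\tau)$ and $\tilde B(\tau)$. Define a truncated score and a linear operator by

$$
H(w)=-\frac{1\{L^4/n\le|w|\le L^{-2}\}}{2L\,S(w)},\qquad \mathcal L_xv=\int\tilde d(\tilde T+w,x)'v(\tilde T+w)\,dH(w).
$$

With the weights

$$
\kappa(x)=2\sqrt L\,(1-L^{1/3}|\tilde T-\tau|)_+\,\tilde G\big(\sqrt L(\tilde T-\tau)\big)\tilde\Gamma'\tilde c(x),\qquad N_n=\mathbb P_1[\kappa\tilde c']\tilde\Gamma,
$$

the estimator is

$$
\hat\theta(\tau)=\tilde\theta(\tau)+\bar U(\tau)+\tilde\Gamma N_n^{-1}\Big\{\mathbb P_2\big[\kappa H(\tilde u-\tilde T)\big]-\mathbb P_1\big[\kappa\,\mathcal L_x\bar U\big]\Big\}. \tag{3.2}
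$$

It is well defined with probability tending to one, and is set to zero otherwise. It does not depend on the choice of basis. It involves only levels within $o(1)$ of $\tau$, so $\mathcal T$ need not be known.

**Theorem 2.** *Suppose that Assumptions 1–3 hold. Let $\tau_n=\tau_0+s_nL^{-1/2}$, where $s_n$ depends only on the first block and converges in probability to a constant $s$. Then $\hat\theta(\tau_n)-\theta(\tau_n)=O_p(n^{-1/2})$ and*

$$
n^{1/2}(\log n)^{1/4}\,\Gamma'\big[\hat\theta(\tau_n)-\theta(\tau_n)\big]\to_d\mathcal Z(s),
$$

*jointly for finitely many such sequences. Here $\mathcal Z$ is the centred stationary Ornstein–Uhlenbeck process with $E[\mathcal Z(s_1)\mathcal Z(s_2)']=G(s_1-s_2)$. In particular, the limit at $\tau_0$ is $N(0,V)$.*

The subspace $\mathcal R$ depends on the unknown coefficients. The antimode is a fixed functional of the model that has the faster rate in both cases.

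**Corollary 1.** *Under Assumptions 1–3, fix $x\in\mathcal Q_{\tau_0}$, put $\tilde\tau=\tilde T(x)$, and let $\hat m(x)=x'\tilde\phi(\tilde\tau)+\tilde g(x)'[\hat\theta(\tilde\tau)-\tilde\theta(\tilde\tau)]$. Then*
$$
r_n[\hat m(x)-m(x)]\to_dN\big(0,\ g(x)'\Gamma V\Gamma'g(x)\big).
$$

**Remark 2.** The error after Step 2 is locally a Brownian motion in $\tau$, and the antimodes measure its projection on $\mathcal R$ with white noise. The exponential weights in Step 3 are those of the classical steady-state Wiener–Kalman smoother for this problem. Each of the two sources of error contributes $V/2$.

## 4 Local minimax bounds

For a smooth compactly supported $v:\mathbb R\to\mathbb R^{2p+1}$, let

$$
\theta_{n,v}(\tau)=\theta(\tau)+r_n^{-1}v\big(\sqrt L(\tau-\tau_0)\big),\qquad \mathcal I(v)=\int\big(\dot v'A\dot v+v'Bv\big)\,ds.
$$

The perturbation tends to zero together with all its derivatives. By Assumption 2(ii), $\theta_{n,v}$ defines increasing quantile functions for large $n$. Let $P_{n,v}$ be the resulting law of the sample. In this section, all laws share the same distribution of the initial vector $x_1$.

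**Theorem 3.** *Suppose that Assumptions 1–3 hold.*

*(i) Under $P_{n,0}$,*
$$
\log(dP_{n,v}/dP_{n,0})=\Lambda_n(v)-\mathcal I(v)/2+o_p(1),
$$
*where $\Lambda_n$ is linear and $\Lambda_n(v)\to_dN(0,\mathcal I(v))$.*

*(ii) Let $\ell\in\mathcal R$, and let $\omega(a)\ge0$ be a bounded, continuous and nondecreasing function of $|a|$. For every sequence of estimators $\hat\psi_n$,*

$$
\sup_{\mathcal V}\liminf_{n\to\infty}\max_{v\in\mathcal V}E_{n,v}\,\omega\big(r_n[\hat\psi_n-\ell'\theta_{n,v}(\tau_0)]\big)\ \ge\ E\,\omega\big(N(0,\ell'\Gamma V\Gamma'\ell)\big),
$$

*where $\mathcal V$ ranges over finite sets. The same bound holds for estimating $m(x)$, $x\in\mathcal Q_{\tau_0}$, with $\ell=g(x)$.*

*(iii) The estimators $\ell'\hat\theta(\tau_0)$ and $\hat m(x)$ attain these bounds.*

The next result shows that $\mathcal R$ cannot be enlarged.

**Theorem 4.** *Under Assumptions 1–3, let $\ell\notin\mathcal R$. There are $\epsilon>0$ and coefficient functions $\theta_n$, defining valid models for large $n$ and satisfying $\theta_n-\theta\to0$ in $C^3$, with the following property. For large $n$, every estimator of $\ell'\theta(\tau_0)$ has error at least $\epsilon n^{-1/2}$ with probability at least $\epsilon$ under one of $\theta$ and $\theta_n$.*

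## 5 An example

Let $p=1$ and $\psi(\tau)=\log\{\tau/(1-\tau)\}$. Take

$$
b(\tau)=\psi(\tau)+1,\qquad \beta(\tau)=\{\psi(\tau)-1\}/9,\qquad \phi(\tau)=\tau/3\quad\text{or}\quad\phi(\tau)=1/6.
$$

The signs are mixed when $|\psi(\tau)|<1$, roughly for $0.27<\tau<0.73$. Since $\dot\psi\ge4+\psi^2$,

$$
D(\tau,x)\ge(1+x^2/9)\big\{\dot\psi-2(1+|\psi|)^{1/2}\big\}\ge(1+x^2/9)(2+\psi^2-|\psi|).
$$

By (2.1), the transition density is bounded, continuous, and positive except at $m(x)$. Moreover, $E(|y_t|\mid y_{t-1}=x)\le C+0.7|x|$. The drift criterion (Meyn and Tweedie, 2009, Chapter 15) gives geometric ergodicity. The stationary density is continuous, and it is positive because the level sets of $m$ are null. Hence Assumptions 1–3 hold at every mixed-sign level, and the two choices of $\phi$ give Cases 1 and 2.

For any model of order one, $\mathcal Q_{\tau_0}=\{\pm x_*\}$ with $x_*=(-b/\beta)^{1/2}$. The optimal variance for $m(x_*)$ reduces to

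$$
\frac12\left\{\frac{|b\beta|^{1/2}\,g(x_*)'A^{-1}g(x_*)}{\pi(x_*)+\pi(-x_*)}\right\}^{1/2},
$$

with coefficients evaluated at $\tau_0$. In Case 2, division by $x_*^2$ gives the optimal variance for $\phi(\tau_0)$.

## 6 Conclusion and discussion

The feature for which the signed square root was introduced also changes the optimal rate of estimation. At a mixed-sign level satisfying Assumptions 1–3, every linear combination of coefficients has optimal rate either $n^{1/2}(\log n)^{1/4}$ or $n^{1/2}$, and the sharp constant is obtained in the former case.

These are asymptotic statements. The logarithmic gain grows slowly, and the tuning sequences were chosen for the proofs. For instance, $H$ is trivial unless $n>(\log n)^6$, so practical use would require a different calibration. Two questions remain open here: the efficient variance in the root-$n$ directions, and the rates at an isolated zero of $\dot\phi$.

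## Appendix: Technical proofs

This appendix proves Theorems 1–4 and Corollary 1. They rely on Lemmas 1–3, which are stated and proved at the end.

Put $X=x/(1+\|x\|^2)^{1/2}$, $Z=z/(1+\|x\|^2)$ and $h(\tau)=Z'\gamma(\tau)$. Replacing $(x,z)$ by the bounded vectors $(X,Z)$ rescales $q$ and leaves $d$, $c$ and $T$ unchanged. From now on, $D$ denotes its rescaled version, so $D$ and $\dot h$ lie in $[1/C,C]$ near $\tau_0$. Bounds are uniform in $x$ and in the levels of a small neighbourhood of $\tau_0$. By the covariance inequality for mixing sequences, every fixed bounded function $f$ satisfies

$$
E\|\mathbb P_jf-Ef(x_t)\|^2\le C\|f\|_\infty^2/n_0,\qquad j=0,1,2. \tag{A.1}
$$

### Proof of Theorem 1

At $y=q(x,\theta(\tau))$, the conditional density is the reciprocal of (2.1). Since $y-m(x)=S(z'\gamma(\tau))+O(|\tau-T(x)|)$ for fixed $x$, part (i) follows.

If $v'Av=0$, then $2|z'\gamma|^{1/2}x'v_\phi+z'v_\gamma=0$ for all $x$. The odd and even parts vanish separately, so $v=0$.

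Next, $Bv=0$ if and only if $x'v_\phi=k(x)x'\dot\phi$ on $\mathcal Q_{\tau_0}$, where $k(x)=z'v_\gamma/z'\dot\gamma$. The quadric and $k$ are invariant under changes of sign of the coordinates. The condition is therefore equivalent to $v_\phi=k(x)\dot\phi$ at all points of the quadric with nonzero coordinates.

In Case 2 this says that $v_\phi=0$. In Case 1 it forces $k(x)$ to equal a constant $k$. The corresponding vectors $z$ span $\gamma^\perp$, because this hyperplane meets the open positive orthant. Hence $v_\gamma-k\dot\gamma$ is a multiple of $\gamma$, and $v$ lies in the span of $\dot\theta$ and $(0',\gamma')'$. Conversely, both vectors are orthogonal to $g$ on the quadric. ∎

### Proof of Theorem 2

By $\beta$-mixing, the joint law of the three blocks is within $o(1)$ in total variation of the product of their laws. We may thus treat them as independent. We condition on a first block for which the bounds of Lemma 3 hold and $s_n$ is bounded. Write $\|\cdot\|_2$ for the conditional $L^2$ norm, and $\Delta=\theta-\tilde\theta$.

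The correct case is selected for large $n$, and we may choose $\tilde\Gamma=\Gamma+O(L^{-1/2})$. By Lemma 3, the estimates of $M$ and $V$ are consistent. Hence, with probability tending to one, $\|\kappa\|\le C\sqrt L\exp(-\sqrt L|\tilde T-\tau_0|/C)$. Since $T(x_t)$ has a bounded density by Lemma 1,

$$
\mathbb P_j\big[\|\kappa\|(1+\sqrt L|\tilde T-\tau_0|)\big]=O_p(1),\qquad j=1,2. \tag{A.2}
$$

Moreover, $N_n\to_pI$ by (2.2), (3.1) and (A.1). The proof has five parts.

*(1) The operator $\mathcal L_x$.* The measure $|dH|$ has density $|w|^{-3/2}/(4L)$ on the support of $H$, and atoms of size $|H|$ at the four endpoints. Thus $\int dH=0$ and, for $a>0$,

$$
\int|dH|\le\frac{C\sqrt n}{L^3},\qquad\int|w|^{1/2}|dH|\le C,\qquad\int\Big(1\wedge\frac{|w|}a\Big)|dH|\le\frac C{L\sqrt a}. \tag{A.3}
$$

Also $\int|H|\,dw\le2L^{-2}$. Integration by parts and Lemma 1 give

$$
\int\tilde d(\tilde T+w,x)\,dH(w)=\tilde c\,\frac{\log(n/L^6)}L+O(L^{-2}).
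$$

Consequently, if $\|v(\tilde T+w)-v(\tilde T)\|\le K(1\wedge|w|/a)$, then

$$
|\mathcal L_xv-\tilde c'v(\tilde T)|\le\frac{CK}{L\sqrt a}+\frac{C\log L}L\|v(\tilde T)\|. \tag{A.4}
$$

By Minkowski's inequality, (A.4) also holds for random $v$ with $L^2$ norms throughout.

*(2) The antimode score.* Apply Lemma 2(i) with $\theta_1=\tilde\theta$ and $\theta_2=\theta$. Then $\tilde u_t\le\tau$ if and only if $u_t\le\tau+\nu(\tau,x_t)$, where

$$
\nu=\nu_1+O(\delta^2),\qquad\nu_1=-\frac{\tilde d'\Delta}{1+\tilde d'\dot\Delta}=-\tilde d'\Delta+O(\delta^{5/3}). \tag{A.5}
$$

By Lemmas 1 and 3 and interpolation, the Hölder-$\frac12$ norms of $\tilde d$, $\Delta$ and $\dot\Delta$ are $O(1)$, $O(\delta^{5/6})$ and $O(\delta^{1/2})$. This norm is submultiplicative, so that of $\nu_1+\tilde d'\Delta$ is $O(\delta^{4/3})$.

Let $\zeta_t=H(\tilde u_t-\tilde T(x_t))$. Since $\int H\,dw=0$, integration by parts and (A.3) yield

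$$
E(\zeta_t\mid x_t=x)=-\int\nu(\tilde T+w,x)\,dH(w)=\mathcal L_x\Delta+O(n^{-1/2}L^{-1}). \tag{A.6}
$$

The same bounds give $\mathcal L_x\Delta=O(\delta^{5/6})$.

For the second moment, note that $|\nu_1(\tilde T+w)-\nu_1(\tilde T)|\le C(\delta|w|^{1/2}+\delta^{2/3}|w|)$. The integrals of $1$, $|w|^{1/2}$ and $|w|$ against $|dH^2|$ are $O(nL^{-6})$, $O(n^{1/2}L^{-4})$ and $O(L^{-1})$. Hence $\int\nu\,dH^2=O(L^{-3})$. Similarly, $\int\nu\,d|H|=O(L^{-2})$ because $\nu=O(\delta)$. It follows that

$$
E(\zeta_t^2\mid x_t)=\frac{1+o(1)}{2L},\qquad E(|\zeta_t|\mid x_t)=O(L^{-2}). \tag{A.7}
$$

*(3) The quantile correction.* Define

$$
\xi_t(\tau)=A(\tau)^{-1}d(\tau,x_t)(\tau-1\{u_t\le\tau\}),\qquad W=\mathbb P_2\xi,\qquad\varepsilon=U-\Delta-W.
$$

By (A.5), the predictable part of $\varepsilon(\tau)$ is $(\tilde A^{-1}\mathbb P_2[\tilde d\tilde d']-I)\Delta+O(\delta^{5/3})$. Its $L^2$ norm is $O(\delta^{3/2})$ by Lemma 3 and (A.1). Each martingale difference in $\varepsilon(\tau)$ has variance $O(\delta)$. Indeed, the two indicators differ with probability $O(\delta)$, and their multipliers differ by $O(\delta^{1/2})$. Therefore $\|\varepsilon(\tau)\|_2\le C\delta^{3/2}$.

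With bars denoting the moving average of Step 2,

$$
\bar U-\Delta=(\bar\Delta-\Delta)+\bar\varepsilon+\bar W.
$$

Apply (A.4) with $a=\lambda$ to the first two terms, taking $K=C\lambda\delta^{2/3}$ and $K=C\delta^{3/2}$, respectively. Their contributions are $O(\lambda^{1/2}\delta^{2/3})$ and $O(\lambda^{-1/2}\delta^{3/2})$. Both are $o((nL)^{-1/2})$.

For the third term, fix $x$, and hence $\tilde T$. Let $\rho_t=\min\{|u_t-\tilde T|,|Z_t'\gamma(\tilde T)|\}$. The function $\xi_t$ is bounded. By Lemma 1, it is Lipschitz with constant $C\rho_t^{-1/2}$ within distance $\rho_t/C$ of $\tilde T$. Its moving average is everywhere Lipschitz with constant $C/\lambda$. Thus

$$
\|\bar\xi_t(\tilde T+w)-\bar\xi_t(\tilde T)\|\le C\Big(1\wedge\frac{|w|}{\rho_t\vee\lambda}\Big).
$$

Lemma 1 gives $P(\rho_t\le a)\le Ca$, so $E(\rho_t\vee\lambda)^{-1}\le CL$. Also $\|\bar\xi_t(\tau)-\xi_t(\tau)\|_2\le C\lambda^{1/2}$. By (A.4), the martingale differences $\mathcal L_x\bar\xi_t-\tilde c'\xi_t(\tilde T)$ have variance $O(1/L)$. Altogether,

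$$
\|\mathcal L_x(\bar U-\Delta)-\tilde c'W(\tilde T)\|_2+\|(\bar U-\Delta-W)(\tau)\|_2\le C(nL)^{-1/2}. \tag{A.8}
$$

*(4) A martingale representation.* Let $^\circ$ denote centring conditionally on $\mathcal F_{t-1}$. By (A.1),
$$
(\mathbb P_2-\mathbb P_1)[\kappa\mathcal L_x\Delta]=O_p(L^{1/2}\delta^{5/6}n_0^{-1/2}).
$$
Substituting this bound, (A.2), (A.6) and (A.8) into (3.2) gives

$$
\hat\theta(\tau_n)-\theta(\tau_n)=W(\tau_n)+\tilde\Gamma N_n^{-1}\big\{\mathbb P_2[\kappa\zeta^\circ]-\mathbb P_1[\kappa\tilde c'W(\tilde T)]\big\}+O_p((nL)^{-1/2}). \tag{A.9}
$$

In particular, the error is $O_p(n^{-1/2})$.

The distance from $c(x)$ to $\mathcal R$ is $O(|T(x)-\tau_0|)$. In Case 1, this holds because $c(x)$ is orthogonal to $\dot\theta(T)$ and $(0',\gamma(T)')'$. In Case 2, the distance is zero. By (A.2), we may therefore replace $\tilde c'$ by $\tilde c'\tilde\Gamma\Gamma'$ in (A.9).

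Define the matrix-valued measure

$$
\mu_n(\mathcal U)=N_n^{-1}\mathbb P_1\big[\kappa\tilde c'\tilde\Gamma\,1\{\sqrt L(\tilde T-\tau_0)\in\mathcal U\}\big].
$$

Its total mass is exactly $I$, and $\int(1+|a|)\,|\mu_n|(da)=O_p(1)$. After multiplication by $\Gamma'$, the terms of (A.9) that involve $W$ become

$$
\int\mu_n(da)\,\Gamma'\big[W(\tau_n)-W(\tau_0+aL^{-1/2})\big]+O_p((nL)^{-1/2}). \tag{A.10}
$$

Only increments of $W$ remain. By the last bound in Lemma 1, freezing the multiplier $A(\tau)^{-1}d(\tau,x)$ at $\tau_0$ changes (A.10) by $O_p(n^{-1/2}L^{-3/8})$. With $J_n(a)=\mu_n([a,\infty))-1\{a\le s_n\}I$, we obtain

$$
r_n\Gamma'[\hat\theta(\tau_n)-\theta(\tau_n)]=r_n\mathbb P_2\Big[J_n\big(\sqrt L(u-\tau_0)\big)\Gamma'A^{-1}d(\tau_0,x)+N_n^{-1}\kappa\zeta\Big]^\circ+o_p(1). \tag{A.11}
$$

*(5) The limit.* By (2.2) and (A.1), $\mu_n([a,\infty))\to_p\int_a^\infty G(a_1-s)\Omega\,da_1$ for each $a$. The first moment bound on $\mu_n$ gives $\sup_a(1+|a|)\|J_n(a)\|=O_p(1)$ and $\int\|J_n\|\,da=O_p(1)$. Hence, in $L^2(da)$ and in probability,

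$$
J_n(a)\to\tfrac12\operatorname{sgn}(a-s)\,e^{-|a-s|M}.
$$

Given the first two blocks, the right side of (A.11) is a martingale sum. Its increments are uniformly $o_p(1)$, since $r_nn^{-1}\|\kappa\|_\infty\|H\|_\infty=O(L^{-9/4})$. By (A.2) and (A.7), the predictable covariance between its two parts vanishes in the limit. The centring terms are also negligible in the covariances.

For two targets with $s_1\le s_2$, the second part contributes $\int G(a-s_1)\Omega G(a-s_2)\,da$, by (2.2), (A.1) and (A.7). Since $V\Omega V=\Sigma/4$, the total predictable covariance tends to

$$
\frac14\int e^{-|a-s_1|M}\,\Sigma\,e^{-|a-s_2|M'}\big\{1+\operatorname{sgn}(a-s_1)\operatorname{sgn}(a-s_2)\big\}\,da.
$$

By (3.1), $\int_0^\infty e^{-aM}\Sigma e^{-aM'}da=V$. The display therefore equals

$$
\tfrac12\big\{e^{-(s_2-s_1)M}V+Ve^{-(s_2-s_1)M'}\big\}=G(s_2-s_1).
$$

The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) and the Cramér–Wold device complete the proof. ∎

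### Proof of Corollary 1

Lemma 3 gives $\tilde\tau-\tau_0=O_p(\delta)$. Expanding $z'\gamma(\tau_0)=0=z'\tilde\gamma(\tilde\tau)$ yields

$$
\tau_0-\tilde\tau=-z'\Delta_\gamma(\tilde\tau)/z'\dot\gamma(\tau_0)+O_p(\delta^2).
$$

Hence $m(x)=x'\tilde\phi(\tilde\tau)+g(x)'\Delta(\tilde\tau)+O_p(\delta^2)$, and

$$
\hat m(x)-m(x)=g(x)'[\hat\theta(\tilde\tau)-\theta(\tilde\tau)]+O_p(\delta^{5/3}).
$$

Since $g(x)\in\mathcal R$, Theorem 2 applies with $s=0$. ∎

### Proof of Theorem 3

(i) Apply Lemma 2 with $\theta_1=\theta$, $\theta_2=\theta_{n,v}$ and $\epsilon=C\delta$, so that now $\Delta=\theta_{n,v}-\theta$. The likelihood ratio is $\prod_t(1+\eta_t)$, where $\eta_t=\dot\nu(u_t,x_t)$ has conditional mean zero. Let $\eta_t^*=\eta_t1\{|Z_t'\gamma(u_t)|>1/n\}$.

The support of $\Delta$ has length $O(L^{-1/2})$, and $\nu$ vanishes outside it. By Lemma 1, the probability that $\eta_t\ne\eta_t^*$ for some $t\le n$ is $O(L^{-1/2})$. Lemma 2(ii) gives

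$$
|\eta_t^*|\le CL^{-1/4},\qquad E(|\eta_t-\eta_t^*|\mid x_t)\le C(r_n^{-1}n^{-1/2}+\delta/n)=o(1/n). \tag{A.12}
$$

Since $\|\Delta\|_\infty=o(n^{-1/2})$, the expansion in that lemma applies whenever $|h|>1/n$. Up to an error of $L^2$ norm $O(\delta^2L^{1/2})$, the variable $\eta_t^*$ therefore equals

$$
-\big(d'\dot\Delta+\dot d'\Delta\big)1\{|h|>1/n\},\qquad\text{evaluated at }(u_t,x_t).
$$

Let $\Lambda_n(v)$ be the sum of these variables after conditional centring. It is linear in $v$.

A change of variable gives $nE(d'\dot\Delta)^2\to\int\dot v'A\dot v$, with or without the truncation. By Lemma 1 and (2.2), uniformly over the support of $\Delta$,

$$
E\big[\dot d\dot d'1\{|h(\tau)|>1/n\}\big]=\frac12\int_{\mathcal T}\frac{B(a)\,1\{|a-\tau|>1/n\}}{|a-\tau|}\,da+O(1)=LB+o(L).
$$

The second term thus contributes $\int v'Bv$. The cross term is bounded by a constant times the integral of $\|\dot d\|$ over the support of $\Delta$, which is $O(L^{-1/4})$.

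Finally, $nE(\eta_t^{*2}\mid x_t)\le CL^2$. The mixing inequality behind (A.1) then gives $\sum_tE(\eta_t^{*2}\mid x_t)\to_p\mathcal I(v)$. With (A.12), this implies $\sum_t\eta_t^*\to_dN(0,\mathcal I(v))$ and $\sum_t\eta_t^{*2}\to_p\mathcal I(v)$. Expanding $\log(1+\eta_t^*)$ proves (i).

(ii) We use the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Under (i), it gives the stated inequality with variance equal to the squared norm of the functional $v\mapsto\ell'v(0)$ with respect to $\mathcal I$, provided this norm is finite.

Put $v^*(s)=A^{-1}\Gamma\Sigma^{-1}G(s)\Gamma'\ell$. This function is a limit in the Sobolev space $H^1$ of smooth compactly supported functions. By (3.1), $\ddot G=\Sigma\Omega G$ away from zero, and $\dot G$ jumps by $-\Sigma$ at zero. Integration by parts gives

$$
\int(\dot v'A\dot v^*+v'Bv^*)\,ds=\ell'v(0).
$$

The squared norm is therefore $\ell'v^*(0)=\ell'\Gamma V\Gamma'\ell$. The expansion in the proof of Corollary 1 shows that $\theta_{n,v}$ changes $m(x)$ by $r_n^{-1}g(x)'v(0)+o(r_n^{-1})$. This gives the bound for the antimode.

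(iii) The martingale central limit theorem applies jointly to $\Lambda_n(v)$ and (A.11) with $s=0$. Observations before the last block contribute $o_p(1)$ to $\Lambda_n(v)$. The conditional covariance of a bounded variable with $\eta_t$ is the change in its conditional mean from $P_{n,0}$ to $P_{n,v}$. By (A.12), replacing $\eta_t$ by $\eta_t^*$ is negligible.

By Lemma 2(i), the conditional mean of $\tau-1\{u_t\le\tau\}$ changes by $d'\Delta+O(\delta^2)$. In view of (A.10), the first part of (A.11) has limiting covariance $\Gamma'v(0)-\int G\Omega\Gamma'v$ with $\Lambda_n(v)$.

Formula (A.6) also holds with $\theta_{n,v}$ in place of $\theta$. Together with (A.4), it shows that the conditional mean of $\zeta_t$ changes by $\tilde c'\Delta(\tilde T)+o(r_n^{-1})$. The second part therefore has limiting covariance $\int G\Omega\Gamma'v$.

The total is $\Gamma'v(0)$. By Le Cam's third lemma,

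$$
r_n\Gamma'[\hat\theta(\tau_0)-\theta_{n,v}(\tau_0)]\to_dN(0,V)
$$

under every $P_{n,v}$. The same argument applies to $\hat m(x)$ through the representation in the proof of Corollary 1. This proves (iii). ∎

### Proof of Theorem 4

Let $\chi$ be a smooth function supported near $\tau_0$, with $\chi(\tau_0)=1$. In Case 1 with $\ell'\dot\theta(\tau_0)\ne0$, take $\theta_n(\tau)=\theta(\tau+n^{-1/2}\chi(\tau))$. Each conditional likelihood ratio is then $1+O(n^{-1/2})$.

Otherwise, take $\theta_n=\theta+\Delta$ with $\Delta_\phi=0$. Let $\Delta_\gamma=n^{-1/2}\chi\gamma$ in Case 1 and $\Delta_\gamma=n^{-1/2}\chi\ell_\gamma$ in Case 2. Then $n^{1/2}d'\Delta$ equals $\chi h/D$ or $\chi Z'\ell_\gamma/\dot h$, and both have bounded derivatives. By Lemma 2(ii), $\dot\nu=O(n^{-1/2})$ on $\{|h|\ge C/n\}$, and the integral of $|\dot\nu|$ over the complement is $O(1/n)$.

In all cases, Theorem 1 shows that $|\ell'(\theta_n-\theta)(\tau_0)|\ge n^{-1/2}/C$. Since $(\sqrt{1+a}-1)^2\le a^2\wedge|a|$, each conditional squared Hellinger distance is at most $C/n$. By successive conditioning, the Hellinger affinity of the two sample laws is at least $(1-C/n)^n$, which is bounded away from zero. Le Cam's two-point argument completes the proof. ∎

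### Three lemmas

Lemma 1 describes the singularity of $d$, Lemma 2 compares two nearby models, and Lemma 3 treats the pilot estimator.

**Lemma 1.** *For any coefficient function bounded in $C^2$ with $D\ge1/C$, the function $d(\cdot,x)$ has bounded Hölder-$\frac12$ norm, and*

$$
\|\dot d\|\le C|h|^{-1/2},\qquad\dot d(\tau,x)=\frac{c(x)}{S(\tau-T(x))}+O(1).
$$

*The singular term is omitted if $T(x)$ does not exist. Under Assumptions 1–3, $T(x_t)$ has a bounded density near $\tau_0$, $A(\cdot)$ is Lipschitz, and*

$$
P(|Z_t'\gamma(\tau)|\le a)\le Ca,\qquad E\|d(\tau,x_t)-d(\tau_0,x_t)\|^2\le C|\tau-\tau_0|^{3/2}.
$$

*Proof.* With $r=|h|^{1/2}$, we have $d=(2rX',Z')'/(\dot h+2rX'\dot\phi)$. This is a smooth function of $r$ and $\dot\theta$, with denominator bounded below. Its derivative in $r$, at $r=0$ and $\tau=T$, is $2c/\dot h(T)^{1/2}$. Also $\dot r=\dot h/\{2S(h)\}$ and $h(T+w)=\dot h(T)w\{1+O(w)\}$. If there is no root in $\mathcal T$, then $|h|$ is bounded below near $\tau_0$. These facts give the first assertions, as well as

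$$
\|d(\tau+w,x)-d(\tau,x)\|\le C|w|\,(|h(\tau)|+|w|)^{-1/2}. \tag{A.13}
$$

Since $b(\tau_0)\ne0$, the quadrics stay away from the origin, so $\|c\|\ge1/C$. By (2.2), the density of $T(x_t)$ is at most $C\operatorname{tr}B(\cdot)$. For small $a$, the inequality $|h(\tau)|\le a$ implies $|T-\tau|\le Ca$. This proves the probability bound. Integrating (A.13) and its square gives $O(|w|)$ and $O(w^2\log(1/|w|))$, and the remaining assertions follow. ∎

**Lemma 2.** *Let $\theta_1$ and $\theta_2$ be bounded in $C^2$ and satisfy $D\ge1/C$. Suppose that $\Delta=\theta_2-\theta_1$ is sufficiently small in $C^1$. Define $\nu$ by $q(x,\theta_2(\tau+\nu))=q(x,\theta_1(\tau))$. Let $d_1$ correspond to $\theta_1$, and put $\varrho=S(Z'\gamma_1(\tau))$.*

*(i) It holds that $\nu=-d_1'\Delta/(1+d_1'\dot\Delta)+O(\|\Delta\|_\infty^2)$.*

*(ii) Suppose also that $\theta_1$ is bounded in $C^3$ and $\|\Delta\|_{C^2}\le\epsilon$. Then $|\dot\nu|\le C(\|\Delta\|_\infty/|\varrho|+\epsilon)$. Moreover, when $|\varrho|\ge C\|\Delta\|_\infty$,*

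$$
\dot\nu=-\partial_\tau(d_1'\Delta)+O(\epsilon^2/|\varrho|).
$$

*Proof.* (i) The defining equation is equivalent to

$$
Z'\gamma_2(\tau+\nu)-S^{-1}\big(\varrho-X'[\phi_2(\tau+\nu)-\phi_1(\tau)]\big)=0.
$$

The function $S^{-1}(a)=a|a|$ has a Lipschitz derivative, and $d_1'\dot\theta_1=1$. The left side therefore equals

$$
D_1\big\{d_1'\Delta+(1+d_1'\dot\Delta)\nu\big\}+O(\nu^2+\|\Delta\|_\infty^2).
$$

It changes sign on $|\nu|\le C\|\Delta\|_\infty$. The root is unique by monotonicity, and (i) follows.

(ii) Let $\varrho_2$ and $D_2$ be the values for $\theta_2$ at level $\tau+\nu$. By (2.1),

$$
1+\dot\nu=\frac{|\varrho_2|}{|\varrho|}\cdot\frac{D_1}{D_2}. \tag{A.14}
$$

The defining equation gives $\varrho-\varrho_2=X'[\phi_2(\tau+\nu)-\phi_1(\tau)]=O(\|\Delta\|_\infty)$, and hence $D_2-D_1=O(\epsilon)$. This proves the first bound.

For the expansion, put $\nu_0=-d_1'\Delta$, so that $\nu=\nu_0+O(\epsilon^2)$. Let

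$$
a=X'(\Delta_\phi+\dot\phi_1\nu_0),\qquad K=D_1d_1'(\dot\Delta+\ddot\theta_1\nu_0).
$$

When $|\varrho|\ge C\|\Delta\|_\infty$, the signs of $\varrho$ and $\varrho_2$ agree, and

$$
\varrho_2=\varrho-a+O(\epsilon^2),\qquad D_2=D_1+K-2\operatorname{sgn}(\varrho)\,aX'\dot\phi_1+O(\epsilon^2).
$$

Substitution into (A.14) gives

$$
\dot\nu=-\frac{K+aZ'\dot\gamma_1/\varrho}{D_1}+O(\epsilon^2/|\varrho|).
$$

Differentiating the identity $Z'(\Delta_\gamma+\dot\gamma_1\nu_0)+2|\varrho|a=0$ in $\tau$ shows that the leading term is $\dot\nu_0$. ∎

**Lemma 3.** *Under Assumptions 1–3, with probability tending to one, $\Delta=\theta-\tilde\theta$ satisfies $\|\Delta^{(j)}\|_\infty\le C\delta^{1-j/3}$ for $j=0,1,2$, and*

$$
\tilde T-T=O(\delta),\qquad\tilde c-c=O(\delta^{2/3}),\qquad\tilde d-d=O(\delta^{1/2}),\qquad\tilde A(\cdot)-A(\cdot)=O(\delta^{1/2}).
$$

*Moreover, $\tilde B(\tau_n)\to_pB$ for $\tau_n$ as in Theorem 2.*

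*Proof.* The set $\{(x,y):y\le q(x,\vartheta)\}$ is a Boolean combination of three polynomial inequalities of degree at most two. These sets, intersected with rectangles in $x$, therefore form a Vapnik–Chervonenkis class. For such a class and a stationary geometrically $\beta$-mixing sequence, the empirical process converges weakly (Arcones and Yu, 1994). Hence the criterion of Step 1 is uniformly within $O_p(n_0^{-1/2})$ of its population version $\Psi(\vartheta,\tau)$, which vanishes at $\vartheta=\theta(\tau)$.

We claim that $\Psi(\vartheta,\tau)\ge\|\vartheta-\theta(\tau)\|/C$. Otherwise, take convergent sequences $\vartheta_k\to\vartheta$ and $\tau_k\to\tau$ along which the ratio tends to zero.

If $\vartheta\ne\theta(\tau)$, comparison of odd and even parts shows that $q(\cdot,\vartheta)\ne q(\cdot,\theta(\tau))$. Their difference has one sign and is bounded away from zero on some compact rectangle. Then $\Psi(\vartheta_k,\tau_k)$ is bounded away from zero, a contradiction.

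If $\vartheta=\theta(\tau)$, we may assume that the directions of $\vartheta_k-\theta(\tau_k)$ converge to a unit vector $v$. Again by parity, the derivative of $q$ in the direction $v$ is nonzero on some compact rectangle disjoint from $\mathcal Q_\tau$. On this rectangle, $q(x,\vartheta_k)-q(x,\theta(\tau_k))$ has one sign and magnitude at least $\|\vartheta_k-\theta(\tau_k)\|/C$. The true quantile function is Lipschitz in the level there, so the conditional probabilities differ by at least the same order. This is also a contradiction.

Thus $\sup_\tau\|\theta^\dagger(\tau)-\theta(\tau)\|=O_p(n_0^{-1/2})=o_p(\delta)$. After smoothing, the bias and the stochastic error of the $j$th derivative are both $O(\delta^{1-j/3})$. The bounds for $\tilde T$, $\tilde c$ and $\tilde d$ follow from their definitions.

For $\tilde A$, apply (A.1) and Chebyshev's inequality on a grid of mesh $\delta$. The probability that $\mathbb P_0[dd']$ deviates from its mean by more than $\delta^{1/2}$ at some grid point is $O(n_0^{-1}\delta^{-2})=O(1/L)$. Hölder continuity extends the bound to all levels.

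For $\tilde B(\tau_n)$, first replace $\tilde c$, $\tilde T$ and $s_n$ by $c$, $T$ and $s$. The error is $o_p(1)$ because the kernel is Lipschitz and $T(x_t)$ has a bounded density. The conclusion then follows from (2.2), (A.1) and Assumption 3. ∎
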